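\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE \bf On Approximate Diagnosability of Nonlinear Systems:\\
Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Santis, Pola and Di Benedetto stated that approximate diagnosability
passes, in both directions, between an incrementally stable nonlinear system
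with quantized outputs and its symbolic model of accuracy $\eps$. We show that
both directions are false as stated, already for linear systems in the plane.
We then give a short direct proof of a corrected theorem, with the same model
and the same accuracy bounds. It requires the given diagnoser to tolerate
output errors of size $\eps$, and it uses two technical conditions on the
Lyapunov inequality. To recover the original bound from the system to the
model, it also requires the faulty set to be a union of sufficiently large
cubes. The tolerance $\eps$ cannot be replaced by any fixed smaller fraction
of $\eps$, and the condition on the faulty set cannot be dropped.
\end{abstract}

\vspace{3mm}
\textbf{keywords:} approximate diagnosability, symbolic models, quantized
outputs, measurement errors.

\section{Introduction}\label{sec1}

A fault in a safety--critical plant has to be noticed in time, usually from
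partial and coarse measurements. Diagnosability asks whether this can be done
with a bounded delay. For discrete--event systems the question goes back to
\cite{Sampath}, and a general treatment for finite state systems is given in
\cite{DD}. For continuous dynamics one may first pass to a finite model whose
runs are close to those of the plant \cite{GP,Tabuada}. In \cite{Deng},
diagnosability of hybrid automata under measurement uncertainty is related
quantitatively to that of an abstraction. In \cite{PDD}, approximate
diagnosability of metric systems is related to approximate simulation. In
\cite{Zhong}, diagnosers fed with imprecise outputs are studied without
abstractions, by means of barrier certificates.

Our subject is Theorem~1 of De Santis, Pola and Di Benedetto \cite{Source}.
It compares a nonlinear system with quantized outputs to a symbolic model of
accuracy $\eps$, and asserts that approximate diagnosability of either one
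implies that of the other, with a loss of about $2\eps$ in accuracy.
\textit{We do not prove that theorem as printed, because it is false.} Its
proof replaces two runs having equal outputs by nearby runs of the other
system, and takes their outputs to be equal again. Nearby points, however,
may lie in different cells of the quantizer. We prove the following instead.
\begin{itemize}
\item Both implications fail for planar linear systems, by an amount that is
arbitrarily large for fixed quantization parameters
(Proposition~\ref{counter}).
\item Both conclusions hold, with the original model and constants, if the
diagnoser in the hypothesis tolerates output errors of size $\eps$
(Theorem~\ref{main}). We also use two technical conditions on the Lyapunov
inequality (Assumption~\ref{A2}) and, for the second conclusion, a thickness
condition on the faulty set.
\end{itemize}

The proof consists in running \textit{the same diagnoser} on the other system.
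Unlike the argument in \cite{Source}, it treats the two directions at once,
uses no description of non--diagnosability by pairs of runs, and imports no
bisimulation result.

The ingredients have precedents. The Lyapunov induction is the usual one for
symbolic models \cite{GPT,PPD}. Diagnosers with bounded measurement errors
appear in \cite[Def.~2.5]{Zhong}. Absorbing an abstraction error in a
robustness margin is a known device in controller synthesis \cite{LO}. The
closest transfer results are those of \cite{Deng,PDD}. We could consult only
the abstracts of these two papers, so we make no comparison with their proofs
and claim no priority for the transfer principle.

Section~\ref{sec2} fixes the notation. Section~\ref{sec3} defines the systems
and the diagnosers. Section~\ref{sec4} contains the counterexamples and the
corrected theorem, and Section~\ref{sec5} concludes.

\section{Notation and preliminary definitions}\label{sec2}

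We write $\N=\{0,1,\dots\}$, $x_i$ for the $i$--th coordinate of $x$, and
$\Vert\cdot\Vert$ for the infinity norm. The closed ball (a cube) with center
$x$ and radius $r\geq0$ is $\B_r(x)$, and $\B_r(X)=\bigcup_{x\in X}\B_r(x)$.
Class $\mathcal{K}$ consists of the continuous, strictly increasing functions
on $[0,\infty)$ that vanish at $0$, and class $\mathcal{K}_\infty$ of the
unbounded ones among them.

For $\theta>0$ and $x\in\R^n$, the quantization $[x]_\theta$ is the point of
$2\theta\Z^n$ with $x-[x]_\theta\in[-\theta,\theta)^n$. For a set $X$, we put
$[X]_\theta=\{[x]_\theta:x\in X\}$.

\section{Nonlinear systems and approximate diagnosability}\label{sec3}

A \textit{run} of the nonlinear system $\Sigma$ is a sequence $x:\N\to\R^n$
such that
\[
x(0)\in\X_0,\quad x(t+1)=f(x(t),u(t)),\quad u(t)\in U.
\]
As in \cite{Source}, the sets $\X_0\subseteq\R^n$ and $U\subseteq\R^m$ are
compact, $0\in U$, and $f:\R^n\times\R^m\to\R^n$ is continuous with
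$f(0,0)=0$. The input is unknown. One observes only $[Cx(t)]_\eta$, where
$C=[\,I_p\ \ 0\,]$, $p<n$ and $\eta>0$.

The next two definitions apply to any system $P$ whose runs are sequences in
$\R^n$.

\begin{definition}
Let $\delta\geq0$. A \textit{$\delta$--reading} of a run $z$ is a sequence $y$
with $y(t)\in[\B_\delta(Cz(t))]_\eta$ for all $t\in\N$.
\end{definition}

The only $0$--reading of a run is its quantized output.

\begin{definition}\label{diag}
Let $\D$ be a map from finite words over $2\eta\Z^p$ to $\{0,1\}$ that
vanishes on words of length one. Its alarm time on a sequence $y$ is
\[
\tau(y)=\inf\{t\in\N:\D(y(0)\cdots y(t))=1\},
\]
where $\inf\varnothing=\infty$. Given $\F,\G\subseteq\R^n$, we call $\D$ an
\textit{$(\F,\G)$--diagnoser} for $P$, with \textit{tolerance} $\delta$ and
\textit{delay} $\Delta\in\N$, if for every run $z$ of $P$ and every
$\delta$--reading $y$ of $z$:
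\begin{itemize}
\item[(D1)] if $z(t)\in\F$, then $t>0$ and $\tau(y)\leq t+\Delta$;
\item[(D2)] if $\tau(y)<\infty$, then $z(t)\in\G$ for some $t\in\N$ with
$\tau(y)-\Delta\leq t\leq\tau(y)$.
\end{itemize}
System $P$ is \textit{$(\rho,\F)$--diagnosable with tolerance $\delta$} if it
has an $(\F,\B_\rho(\F))$--diagnoser with tolerance $\delta$ and some delay.
When no tolerance is mentioned, it is $0$.
\end{definition}

The property persists if $\delta$ is decreased or $\rho$ is increased.

\begin{remark}
For $\delta=0$ this is the notion in Definitions~2 and~5 of \cite{Source}.
The clause $t>0$ says that no initial state is faulty, and (D2) is the
condition on the first alarm imposed there. The remaining condition in
\cite{Source} is that $\D=1$ exactly $\Delta$ steps after the first visit to
$\F$, which implies the bound in (D1). Conversely, a map satisfying (D1) meets
that condition once it is replaced by its maximum over prefixes, and this does
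not change $\tau$. Using infinite runs makes no difference, because every
finite run of the systems below can be prolonged.
\end{remark}

\section{Checking approximate diagnosability}\label{sec4}

Subsection~\ref{subs1} recalls the symbolic model and refutes the theorem of
\cite{Source}. Subsection~\ref{subs2} proves the corrected version.

\subsection{Symbolic models and counterexamples}\label{subs1}

For $\mu>0$, the symbolic model $S=S_{\eta,\mu}(\Sigma)$ of \cite{Source} has
as runs the sequences $\xi:\N\to2\eta\Z^n$ with $\xi(0)\in[\X_0]_\eta$ and
\[
\xi(t+1)=[f(\xi(t),v(t))]_\eta,\quad v(t)\in[U]_\mu.
\]
Its output $C\xi$ is the $0$--reading of $\xi$. The stability hypothesis of
\cite{Source} is the following.

\begin{assumption}\label{A1}
There are a function $V:\R^n\times\R^n\to[0,\infty)$ with Lipschitz constant
$L$, functions
$\underline{\alpha},\overline{\alpha},\lambda\in\mathcal{K}_\infty$ and a
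function $\sigma\in\mathcal{K}$ such that, for all $x,x'\in\R^n$ and
$u,u'\in U$,
\begin{equation}\label{sandwich}
\underline{\alpha}(\Vert x-x'\Vert)\leq V(x,x')\leq
\overline{\alpha}(\Vert x-x'\Vert),
\end{equation}
\begin{multline}\label{decay}
V(f(x,u),f(x',u'))\\
\leq V(x,x')-\lambda(V(x,x'))+\sigma(\Vert u-u'\Vert).
\end{multline}
\end{assumption}

The parameters $\eps,\eta,\mu>0$ are required to satisfy
\begin{equation}\label{param}
L\eta+\sigma(\mu)\leq\lambda(\underline{\alpha}(\eps)),\qquad
\overline{\alpha}(\eta)\leq\underline{\alpha}(\eps).
\end{equation}
A faulty set $\F\subseteq\R^n$ has the outer and inner discretizations
\begin{align*}
\F_\eps&=\B_\eps(\F)\cap2\eta\Z^n,\\
\F'_\eps&=\{\xi\in2\eta\Z^n:\B_\eps(\xi)\subseteq\F\}.
\end{align*}
Under Assumption~\ref{A1} and (\ref{param}), Theorem~1 of \cite{Source} makes
two claims.
\begin{itemize}
\item[(A)] $(k\eta,\F_\eps)$--diagnosability of $S$, with $k\in\N$, implies
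$(\rho,\F)$--diagnosability of $\Sigma$ for all $\rho>2\eps+k\eta$.
\item[(B)] When $\F'_\eps\neq\varnothing$ (so that $\F$ has interior points),
$(\rho,\F)$--diagnosability of $\Sigma$ implies
$(k'\eta,\F'_\eps)$--diagnosability of $S$ for all integers
$k'>\lceil(\rho+2\eps)/\eta\rceil$.
\end{itemize}

To refute them, take $n=m=2$, $p=1$ and
\begin{equation}\label{example}
f(x,u)=u,\quad \X_0=\{0\},\quad U=\{0,a,b\},
\end{equation}
with $a,b\in\R^2$ to be chosen. Assumption~\ref{A1} holds with
$V(x,x')=\Vert x-x'\Vert$, $L=2$, and
$\underline{\alpha},\overline{\alpha},\lambda,\sigma$ all equal to the
identity. Let $\eta=1/2$, so that $[\,\cdot\,]_\eta$ rounds to the nearest
integer. Let $\mu$ be a positive integer and $\eps=\mu+1$. Then (\ref{param})
holds. Finally, let $N>3\eps$ be a multiple of $2\mu$, and put
$\HH=\{x\in\R^2:x_2\geq N-\eps\}$. Then
\begin{align*}
\HH_\eps&=\{\xi\in\Z^2:\xi_2\geq N-2\eps\},\\
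\HH'_\eps&=\{\xi\in\Z^2:\xi_2\geq N\}.
\end{align*}

\begin{proposition}\label{counter}
For system (\ref{example}) with these parameters, the following hold.
\begin{itemize}
\item[a)] Let $a=(\mu+\frac14,N)$, $b=(\mu-\frac14,0)$ and $\F=\HH$. Then $S$
is $(0,\F_\eps)$--diagnosable with tolerance $\mu-1$, but $\Sigma$ is not
$(r,\F)$--diagnosable for any $r<N-\eps$.
\item[b)] Let $a=(3\mu-\frac14,N)$, $b=(\mu+\frac14,0)$ and $\F=\HH$. Then
$\Sigma$ is $(0,\F)$--diagnosable with tolerance $\mu-1$, but $S$ is not
$(r,\F'_\eps)$--diagnosable for any $r<N$.
\item[c)] Let $a=(N,N)$, $b=(N,-N)$ and $\F=\HH\cup\{b\}$. Then $\Sigma$ is
$(0,\F)$--diagnosable with tolerance $N/2-1$, but $S$ is not
$(r,\F'_\eps)$--diagnosable for any $r<N$.
\end{itemize}
In particular, claims (A) and (B) are false.
\end{proposition}

\begin{proof}
A run of $\Sigma$ is $0$ followed by any sequence in $U$. A run of $S$ is $0$
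followed by any sequence in $[U]_\mu$. By (D1) and (D2), no diagnoser exists
if two runs have the same $0$--reading, one visits the faulty set, and the
other never comes within distance $r$ of it. All the diagnosers below have
delay $0$.

a) Here $[a]_\mu=(2\mu,N)\in\F_\eps$ and $[b]_\mu=0\notin\F_\eps$. A
$(\mu-1)$--reading is at least $\mu+1$ at the first point and at most $\mu-1$
at the second. So the test $y(t)>\mu$ is a diagnoser for $S$. The runs
$0,a,a,\dots$ and $0,b,b,\dots$ of $\Sigma$ both read $0,\mu,\mu,\dots$. The
first visits $\F$, and the second stays at distance $N-\eps$ from $\F$.

b) A $(\mu-1)$--reading is at least $2\mu+1$ at $a\in\F$, and at most $2\mu-1$
at $0,b\notin\F$. So the test $y(t)>2\mu$ is a diagnoser for $\Sigma$. In $S$,
the constant inputs $[a]_\mu=(2\mu,N)$ and $[b]_\mu=(2\mu,0)$ give runs with
equal outputs. The first visits $\F'_\eps$, and the second stays at distance
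$N$ from it.

c) Since $a,b\in\F$ and $0\notin\F$, the test $y(t)>N/2$ is a diagnoser for
$\Sigma$ with tolerance $N/2-1$. The isolated point $b$ does not affect the
inner discretization, so $\F'_\eps=\HH'_\eps$. The sequences $0,a,a,\dots$ and
$0,b,b,\dots$ are runs of $S$ with equal outputs. The first visits $\F'_\eps$,
and the second stays at distance at least $N$ from it.

Part a) contradicts (A) with $k=0$ and $2\eps<\rho<N-\eps$. Each of b) and c)
contradicts (B) with $\rho=0$ and $k'=4\eps+1$, because
$k'\eta=2\eps+\frac12<N$.
\end{proof}

One may take $\mu=1$, $\eps=2$ and $N=8$. Since $N$ can grow while
$\eps,\eta,\mu$ stay fixed, larger constants in the conclusions would rescue
neither claim.

\begin{remark}
The claims fail even when $[U]_\mu=U$. Take $f(x,u)=(\kappa x_2,u)$,
$\X_0=\{0\}$ and $U=\{0,M\}$, where $M=20\pm\frac14$ and $\kappa=1/(M+20)$.
Keep the Lyapunov data above, except that $\lambda(s)=s/2$. Then
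$(\eps,\eta,\mu)=(3,\frac12,\frac18)$ satisfies (\ref{param}). Let
$\F=\{x:x_2\geq17\}$. The second coordinate lies in $\{0,M\}$ for $\Sigma$ and
in $\{0,20\}$ for $S$. One step after a faulty state, $\Sigma$ reads
$[M\kappa]_\eta$ and $S$ reads $[20\kappa]_\eta$. All other readings are $0$.
For $M<20$ these two values are $0$ and $1$, and for $M>20$ they are $1$ and
$0$. Thus one system is diagnosable with accuracy $0$ and delay $1$. In the
other, every run reads like the zero run, which excludes any accuracy below
$17$. This contradicts (A) for $M<20$ and (B) for $M>20$.
\end{remark}

\subsection{Main result}\label{subs2}

To compare the runs of $\Sigma$ and $S$ we use two conditions that are not
stated in \cite{Source}.

\begin{assumption}\label{A2}
Inequality (\ref{decay}) also holds for $u\in U$ and $u'=[u]_\mu$, and the
function $s\mapsto s-\lambda(s)$ is nondecreasing.
\end{assumption}

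The first condition is automatic if $[U]_\mu\subseteq U$. Without it, $S$ may
use inputs about which Assumption~\ref{A1} says nothing. The second holds for
$\lambda(s)=\ell s$ with $0<\ell\leq1$. It can always be arranged by passing
to a smaller $\lambda\in\mathcal{K}_\infty$ \cite[Lemma~B.1]{JW}, which makes
(\ref{param}) more restrictive. All the counterexamples above satisfy
Assumption~\ref{A2}.

\begin{theorem}\label{main}
Suppose that Assumptions~\ref{A1} and~\ref{A2} and inequalities (\ref{param})
hold. Let $\F\subseteq\R^n$ and $\delta\geq0$.
\begin{itemize}
\item[i)] If $S$ is $(k\eta,\F_\eps)$--diagnosable with tolerance
$\delta+\eps$, then $\Sigma$ is $(\rho,\F)$--diagnosable with tolerance
$\delta$ for every
\[
\rho\geq2\eps+k\eta.
\]
\item[ii)] If $\Sigma$ is $(\rho,\F)$--diagnosable with tolerance
$\delta+\eps$, then $S$ has an $(\F'_\eps,\B_{\rho+\eps}(\F))$--diagnoser with
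tolerance $\delta$. If, in addition, $\F$ is a union of closed balls of radius
$\eps+\eta$, then $S$ is $(k'\eta,\F'_\eps)$--diagnosable with tolerance
$\delta$ for every integer
\[
k'>\lceil(\rho+2\eps)/\eta\rceil.
\]
\end{itemize}
In both statements the diagnoser and its delay are unchanged.
\end{theorem}

For $\delta=0$ these conclusions include those of (A) and (B). The condition
on $\F$ holds, for example, for closed half--spaces and for unions of closed
axis--parallel boxes with sides at least $2(\eps+\eta)$.

\begin{proof}
\textit{(Pairing the runs.)} An initial state $x(0)\in\X_0$ and inputs
$u(t)\in U$ generate a run $x$ of $\Sigma$. Their quantizations $[x(0)]_\eta$
and $[u(t)]_\mu$ generate a run $\xi$ of $S$. Call $x$ and $\xi$ partners.
Every run of either system has a partner.

Put $V_t=V(x(t),\xi(t))$ and $c=\underline{\alpha}(\eps)$. Then
$V_0\leq\overline{\alpha}(\eta)\leq c$. If $V_t\leq c$, the Lipschitz bound,
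Assumption~\ref{A2} and (\ref{param}) give
\begin{align*}
V_{t+1}&\leq V_t-\lambda(V_t)+\sigma(\mu)+L\eta\\
&\leq c-\lambda(c)+\sigma(\mu)+L\eta\leq c.
\end{align*}
By (\ref{sandwich}), partners are within distance $\eps$ at all times.

\textit{(Reusing the diagnoser.)} Let $z$ be a run of $\Sigma$ in case i), or
of $S$ in case ii), and let $z'$ be a partner of $z$. Any $\delta$--reading
$y$ of $z$ is a $(\delta+\eps)$--reading of $z'$. Hence the given diagnoser
satisfies (D1) and (D2) for $z'$ and $y$. Property (D1) passes from $z'$ to
$z$, because
\begin{align*}
z(t)\in\F&\ \Rightarrow\ z'(t)\in\F_\eps&&\text{in case i)},\\
z(t)\in\F'_\eps&\ \Rightarrow\ z'(t)\in\F&&\text{in case ii)}.
\end{align*}
Property (D2) passes from $z'$ to $z$, at the same time $t$, once its set $\G$
is enlarged to $\B_\eps(\G)$. The enlarged set is contained in
$\B_{2\eps+k\eta}(\F)$ in case i), and in $\B_{\rho+\eps}(\F)$ in case ii).
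This proves i) and the first part of ii).

\textit{(The constant $k'$.)} It remains to show that every
$\xi\in2\eta\Z^n\cap\B_{\rho+\eps}(\F)$ lies in $\B_{k'\eta}(\F'_\eps)$. By
the condition on $\F$, there is a point $w$ with
\[
\B_{\eps+\eta}(w)\subseteq\F,\qquad
\Vert\xi-w\Vert\leq\rho+2\eps+\eta\leq k'\eta.
\]
Round each $w_i$ to a nearest multiple $\zeta_i$ of $2\eta$, breaking ties
towards $\xi_i$. Then $\Vert\zeta-w\Vert\leq\eta$, so $\zeta\in\F'_\eps$. The
rule for ties gives the strict inequality
\[
\Vert\xi-\zeta\Vert<\Vert\xi-w\Vert+\eta\leq(k'+1)\eta.
\]
The left side is an integer multiple of $\eta$, so it is at most $k'\eta$.
\end{proof}

\begin{remark}
Fix $0\leq\theta<1$. Neither statement of Theorem~\ref{main} remains true with
$\delta+\theta\eps$ in place of $\delta+\eps$. Indeed, take $\delta=0$ and
$\mu$ so large that $\mu-1\geq\theta(\mu+1)$, and apply parts a) and b) of
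Proposition~\ref{counter}, where $\F$ is a half--plane. Part c) shows that the
condition on $\F$ in ii) cannot be dropped, however large a tolerance is
assumed.
\end{remark}

\begin{remark}
Claim (A) can also be repaired by changing the model and assuming no
tolerance. Replace $S$ by the nondeterministic quotient model
(cf.~\cite{Tabuada}) with initial set $[\X_0]_\eta$ and transitions
$[x]_\eta\to[f(x,u)]_\eta$ for all $x\in\R^n$ and $u\in U$. Give each run $x$
of $\Sigma$ the partner $[x(\cdot)]_\eta$. This partner has the same
$0$--reading as $x$ and lies within $\eta$ of it, and $\eta\leq\eps$ by
(\ref{sandwich}) and (\ref{param}). The second step of the proof then gives
(A) for this model, without Assumption~\ref{A2}.
\end{remark}

\section{Conclusions}\label{sec5}

Closeness of runs does not preserve equality of quantized outputs, and both
implications in Theorem~1 of \cite{Source} fail for this reason. The second
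also fails because the inner discretization can lose whole parts of the faulty
set. Under Assumptions~\ref{A1} and~\ref{A2} and inequalities (\ref{param}), a
diagnoser that tolerates output errors of size $\eps$ can be moved unchanged
between the system and its symbolic model. This restores the first accuracy
bound for every faulty set, and the second for unions of balls of radius
$\eps+\eta$. We have not addressed the computational cost of checking
diagnosability with a positive tolerance.

\end{document}
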